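\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Low Rank Matrix Recovery With the Optimal Number of Flexible Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine when the flexible group sparse regularizer (FLGSR) of Yu, Bai and Zhang is equivalent to a spectral penalty, and how many groups of factor columns this takes. They proved equivalence with the rank under a sufficient condition on the group sizes. We give a necessary and sufficient condition for every concave spectral penalty, based on a formula for the FLGSR that holds for all groupings. With $n$ columns, exactly $\lfloor\log_2n\rfloor+1$ groups are needed to represent the rank or the capped-$\ell_1$ penalty. For relative error $\varepsilon$, the optimal number of groups has order $\varepsilon^{-1/2}\ln(1+n\sqrt{\varepsilon})$ for a Schatten quasi-norm. It is asymptotic to $\ln(\varepsilon n)/(2\varepsilon)$ if one grouping has to serve all concave penalties. The lower bounds hold for every regularizer built from the Frobenius norms of the groups. Finally, we show that a scaling argument breaks the previously stated equivalence between rank minimization and its capped relaxation. For a normalized model, we characterize the instances on which the relaxed and penalty problems can be made exact.
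\end{abstract}

\keywords{Low rank matrix recovery, flexible group sparse regularizer, concave spectral penalty, exact relaxation}

\maketitle

\section{Introduction}

Many tasks in control, learning and imaging ask for a matrix of small rank that agrees with a few linear measurements. Given a linear map $\mathscr{A}:\R^{m\times n}\to\R^d$, a vector $\bm b\in\R^d$ and $\delta\ge0$, the low rank matrix recovery (LRMR) problem is
\begin{equation}\label{Q:p}
\min_{C\in\R^{m\times n}}\rank(C),\quad\mbox{s.t.}\quad\|\mathscr{A}(C)-\bm b\|_2\le\delta .
\end{equation}

Since \eqref{Q:p} is NP-hard, the rank is usually replaced by a spectral penalty
\[
R_h(C):=\sum_j h(\sigma_j(C)),
\]
where $h$ is concave and nondecreasing. Examples are the nuclear norm $h(t)=t$ \cite{RFP10}, the Schatten-$q$ penalty $h(t)=t^q$ and the capped-$\ell_1$ penalty $h(t)=\min\{1,t/\nu\}$. To avoid singular value decompositions (SVD), one writes $C=XY^T$ and penalizes the columns of the factors. Fan et al.\ \cite{FDCU19} and Giampouras et al.\ \cite{GVRH20} represented Schatten penalties in this way, and Jia et al.\ \cite{JFWZ21} treated further spectral functions. Valtonen \"Ornhag, Olsson and Heyden \cite{VOH18} covered every concave nondecreasing $h$ with $h(0)=0$. The column $\ell_{2,0}$ model was analyzed by Tao, Qian and Pan \cite{TQP20}. Li, Bian and Toh \cite{LBT23,LBT26} proved that capped relaxations of it are exact under bound constraints on the columns. In all these models every column is a group of its own.

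Yu, Bai and Zhang \cite{YBZ24} introduced the flexible group sparse regularizer (FLGSR), which splits the columns into $s$ groups of arbitrary sizes. A block coordinate method then has only $s$ blocks per factor to sweep. They proved that the $\ell_0$ version of the FLGSR equals $\rank(C)$ when $\rank(C)$ is a sum of group sizes \cite[Theorem 2.3]{YBZ24}. They also proved that the FLGSR with Frobenius group norms is some function of the singular values \cite[Theorem 2.4]{YBZ24}, and they stated a chain of equivalences between \eqref{Q:p} and three factorized problems \cite[Section 3]{YBZ24}. Three issues remain. 1) The function of the singular values is not identified once a group has two columns \cite[Remark 2.5]{YBZ24}. 2) Consequently, it is not known which spectral penalties survive grouping, or how small $s$ can be. 3) The chain fails at the capped relaxation, because the two factors can be rescaled against each other (Remark \ref{rem:scale}).

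In this paper, we settle these issues for Frobenius group norms, the case used in the algorithm of \cite{YBZ24}. The results are as follows.
\begin{itemize}
\item[(1)] We describe the bounds on the group norms under which a given matrix can be factorized (Theorem \ref{Thm:norms}). This gives the FLGSR for every grouping and all nondecreasing penalty functions (Theorem \ref{Thm:formula}).

\item[(2)] Our main result, Theorem \ref{Thm:main}, characterizes the groupings that represent $R_h$ exactly, for every concave $h$. It also gives the least number of groups in the following cases.
\begin{center}
\smallskip
\begin{tabular}{lll}
\hline
Penalty & Relative error & Least number of groups\\
\hline
rank, capped-$\ell_1$ & $0$ & $\lfloor\log_2n\rfloor+1$\\
not piecewise affine & $0$ & $n$\\
Schatten-$q$, $0<q<1$ & $\varepsilon$ & of order $\varepsilon^{-1/2}\ln(1+n\sqrt\varepsilon)$\\
all concave $h$ at once & $\varepsilon$ & $\sim\ln(\varepsilon n)/(2\varepsilon)$ as $\varepsilon\to0$, $\varepsilon n\to\infty$\\
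\hline
\end{tabular}
\smallskip
\end{center}
The columnwise representations cited above use $n$ groups.

\item[(3)] For a normalized FLGSR, we give a necessary and sufficient condition for the existence of parameters that make the relaxed and penalty problems exact (Theorem \ref{th_relax}). No bound on the factors is imposed. Outside finitely many noise levels $\delta$, the whole chain of equivalences holds with $\lfloor\log_2n\rfloor+1$ groups (Corollary \ref{cor:chain}).
\end{itemize}

Several tools come from elsewhere. Theorem \ref{Thm:norms} combines the greedy argument of Edmonds \cite{Edm70} with Horn's theorem \cite{Hor54}, used as in the construction of frames with prescribed norms \cite{AMRS07}. The combinatorics behind exact representation is the problem of generating partitions, solved by Jones and Carlsson \cite{JC19}. The upper bounds for $\varepsilon>0$ build on the adaptive bisection of Birman and Solomyak \cite{BS67} and on the geometric partition of Birg\'e \cite{Bir87}.

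\textbf{Notation.} After transposing if necessary, we assume $m\ge n$. We write $[n]=\{1,\ldots,n\}$ and $(z)_+=\max\{z,0\}$. The singular values of $C\in\R^{m\times n}$ are $\sigma_1(C)\ge\cdots\ge\sigma_n(C)$, and $T_j(C):=\sum_{l>j}\sigma_l(C)$. The Frobenius, nuclear and entrywise $\ell_p$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_p$.

A \emph{grouping} is a list of positive integers $n_1,\ldots,n_s$ with sum $n$. It splits $X=[X_1,\ldots,X_s]\in\R^{m\times n}$ and $Y=[Y_1,\ldots,Y_s]\in\R^{n\times n}$, where $X_i$ and $Y_i$ have $n_i$ columns. We put $\|X\|_{p,0}:=\sum_{i:X_i\ne0}n_i$ and
\[
n(S):=\sum_{i\in S}n_i,\qquad \cN:=\{n(S):S\subseteq[s]\},\qquad \lceil r\rceil_{\cN}:=\min\{j\in\cN:j\ge r\}.
\]
A permutation $\pi$ of $[s]$ cuts $[n]$, from left to right, into intervals of lengths $n_{\pi(1)},\ldots,n_{\pi(s)}$. We call them the \emph{blocks} of $\pi$, and $B_i^\pi$ is the block of group $i$. Let
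\[
t_i^\pi(C):=\sum_{j\in B_i^\pi}\sigma_j(C),\qquad \cP(C):=\operatorname{conv}\{\bm t^\pi(C):\pi\text{ a permutation of }[s]\}\subset\R^s_+ .
\]
Finally, $\cH$ is the set of concave nondecreasing functions $h:\R_+\to\R_+$ with $h(0)=0$. A jump at $0$ is allowed. Thus $|t|^0\in\cH$, with $0^0=0$, and $R_{|\cdot|^0}=\rank$.

\section{Flexible group sparse regularizer}

We allow an arbitrary cost of the group norms, so that our lower bounds do not depend on a particular model.

\begin{defi}
Fix a grouping. A \emph{cost} is any function $\psi:\R_+^s\times\R_+^s\to[0,\infty]$. It induces the regularizer
\[
G^\psi(C):=\inf_{C=XY^T}\psi\big(\|X_1\|_F,\ldots,\|X_s\|_F;\|Y_1\|_F,\ldots,\|Y_s\|_F\big).
\]
The FLGSR $G_2^{\phi_1,\phi_2}$ of \cite{YBZ24} is the case $\psi(\bm\alpha;\bm\beta)=\frac12\sum_in_i(\phi_1(\alpha_i)+\phi_2(\beta_i))$. For $h\in\cH$, the \emph{normalized FLGSR} is
\[
G_h(C):=\inf_{C=XY^T}\Psi_h(X,Y),\qquad
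\Psi_h(X,Y):=\sum_{i=1}^sn_i\,h\Big(\frac{\|X_i\|_F^2+\|Y_i\|_F^2}{2n_i}\Big).
\]
\end{defi}

For $s=n$, the function $\Psi_h$ is the regularizer of \cite[Corollary 1]{VOH18}. The first theorem tells which group norms are available in a factorization.

\begin{theorem}\label{Thm:norms}
For $C\in\R^{m\times n}$ and $\bm\alpha,\bm\beta\in\R_+^s$, the following are equivalent:
\begin{itemize}
\item[(a)] $C=XY^T$ for some $X,Y$ with $\|X_i\|_F\le\alpha_i$ and $\|Y_i\|_F\le\beta_i$ for all $i$;
\item[(b)] $\sum_{i\notin S}\alpha_i\beta_i\ge T_{n(S)}(C)$ for all $S\subseteq[s]$;
\item[(c)] there is $\bm t\in\cP(C)$ with $\alpha_i\beta_i\ge t_i$ for all $i$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{App:norms}.
\end{proof}

\begin{theorem}\label{Thm:formula}
The following statements hold for every grouping and every $C\in\R^{m\times n}$.
\begin{itemize}
\item[(1)] Let $\phi_1,\phi_2:\R_+\to\R_+$ be nondecreasing, and let $\chi(t):=\inf_{\alpha\beta=t}\frac12(\phi_1(\alpha)+\phi_2(\beta))$. Then
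\[
G_2^{\phi_1,\phi_2}(C)=\inf_{\bm t\in\cP(C)}\sum_{i=1}^sn_i\chi(t_i).
\]
If $\phi_1$ or $\phi_2$ is concave, this equals $\min_\pi\sum_in_i\chi(t_i^\pi(C))$. For $\phi_1=\phi_2=|\cdot|^0$ it equals $\lceil\rank(C)\rceil_\cN$.
\item[(2)] For $h\in\cH$, the infimum defining $G_h(C)$ is attained, and
\begin{equation}\label{eq:Gh}
G_h(C)=\min_\pi\sum_{i=1}^sn_i\,h\big(t_i^\pi(C)/n_i\big)\ \ge\ R_h(C).
\end{equation}
\item[(3)] If $h\in\cH$ and a cost $\psi$ satisfies $G^\psi\ge R_h$ on $\R^{m\times n}$, then $G^\psi\ge G_h$ on $\R^{m\times n}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{App:formula}.
\end{proof}

\begin{remark}
Part (1) contains \cite[Theorem 2.3]{YBZ24} and identifies the spectral function of \cite[Theorem 2.4]{YBZ24} for nondecreasing $\phi$. For example, with groups of equal size $w$ and concave $\phi_1$,
\[
G_2^{\phi_1,\phi_2}(C)=w\sum_{i=1}^s\chi\big(\sigma_{(i-1)w+1}(C)+\cdots+\sigma_{iw}(C)\big).
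\]
Part (3) explains the normalization: among all costs, $\Psi_h$ gives the best approximation of $R_h$ from above.
\end{remark}

We now turn to the choice of the grouping.

\begin{defi}
For $h\in\cH$, let $L(h)\in\{1,2,\ldots,\infty\}$ be the least number of intervals in a partition of $\R_+$ such that $h$ is affine on each of them. A single point counts as an interval. A grouping, labelled so that $n_1\le\cdots\le n_s$, is \emph{$L$-complete} if
\begin{equation}\label{eq:complete}
L\,(n_i-1)<N_i:=n_1+\cdots+n_i\qquad\text{for all }i\in[s].
\end{equation}
For finite $L$ this says $n_i\le\lceil N_i/L\rceil$. For $L=\infty$ it means that all $n_i=1$.

For $\mathcal F\subseteq\cH$ and $\varepsilon\ge0$, let $s^*(\mathcal F,n,\varepsilon)$ be the least number of groups in a grouping with the following property: for every $h\in\mathcal F$ there is a cost $\psi$ with $R_h\le G^\psi\le(1+\varepsilon)R_h$ on $\R^{m\times n}$. We write $s^*(h,n,\varepsilon)$ if $\mathcal F=\{h\}$.
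\end{defi}

By Theorem \ref{Thm:formula}(2) and (3), such a cost exists if and only if
\begin{equation}\label{eq:approx}
G_h(C)\le(1+\varepsilon)R_h(C)\qquad\text{for all }C\in\R^{m\times n}.
\end{equation}

\begin{theorem}\label{Thm:main}
Let $n\ge1$.
\begin{itemize}
\item[(1)] Let $h\in\cH$ and $L=L(h)$. For any grouping, the following are equivalent: some cost satisfies $G^\psi=R_h$; $G_h=R_h$; the grouping is $L$-complete.

If $L=\infty$, then $s^*(h,n,0)=n$. Otherwise $s^*(h,n,0)$ is the number of iterations of $N\mapsto N-\lceil N/L\rceil$ needed to pass from $n$ to $0$. For the rank and the capped-$\ell_1$ penalty, this number is $\lfloor\log_2n\rfloor+1$.
\item[(2)] For $0<q<1$ there are constants $c_q,c_q'>0$, depending only on $q$, such that for $0<\varepsilon\le1$,
\[
c_q\,\frac{\ln(1+n\sqrt\varepsilon)}{\sqrt\varepsilon}\le s^*(t^q,n,\varepsilon)\le c_q'\,\frac{\ln(1+n\sqrt\varepsilon)}{\sqrt\varepsilon}.
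\]
\item[(3)] There is an absolute constant $c$ such that for $0<\varepsilon\le1$,
\[
\frac{\ln(1+\varepsilon n)-2}{2\varepsilon}\le s^*(\cH,n,\varepsilon)\le\frac{(1+c\,\varepsilon^{1/3})\ln(1+\varepsilon n)+c}{2\varepsilon}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{App:main}, where all the groupings are constructed explicitly.
\end{proof}

\begin{remark}
Let $n=512$, as in the experiments of \cite{YBZ24}. With $32$ equal groups, a rank one matrix is assigned the value $16$ in place of its rank. The ten groups of sizes $1,1,2,4,\ldots,256$ reproduce the rank and every capped-$\ell_1$ penalty on all matrices. No grouping with nine groups does so, whatever the cost.
\end{remark}

\begin{remark}
The proximal steps in \cite{YBZ24} use a cost that separates $X_i$ from $Y_i$. Such costs are available for $G_h$ in the main cases. For $h(t)=t^q$, and for $h\in\cH$ with $h\le1$, take respectively
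\[
\frac12\sum_in_i^{1-q}\big(\alpha_i^{2q}+\beta_i^{2q}\big)\qquad\text{and}\qquad
\sum_in_i\Big[h\Big(\frac{\alpha_i}{\sqrt{n_i}}\Big)+\Big(\frac{\beta_i}{\sqrt{n_i}}-1\Big)_+\Big].
\]
In both cases the minimum of the $i$th term under $\alpha_i\beta_i=t$ is $n_ih(t/n_i)$. In the second case this follows from $h(\alpha\beta)\le\max\{1,\beta\}h(\alpha)\le h(\alpha)+(\beta-1)_+$, with equality at $\beta=1$. By Theorem \ref{Thm:norms} and \eqref{eq:Gh}, both costs induce $G_h$.
\end{remark}

\section{LRMR with few groups: Equivalence analysis}

For $h\in\cH$ and a data term $f:\R^{m\times n}\to[0,\infty]$, we first compare
\begin{equation}\label{Q:spec}
\min_C\ R_h(C)+f(C)
\end{equation}
with its grouped factorization
\begin{equation}\label{Q:fac}
\min_{X,Y}\ \Psi_h(X,Y)+f(XY^T).
\end{equation}

We then return to \eqref{Q:p}. Let $\Theta$ be its feasible set, and assume $\Theta\ne\emptyset$ and $0\notin\Theta$. Put $F(C):=(\|\mathscr A(C)-\bm b\|_2^2-\delta^2)_+$. We consider the group sparse model of \cite{YBZ24},
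\begin{equation}\label{Q:p0}
\min_{X,Y}\ \tfrac12\big(\|X\|_{p,0}+\|Y\|_{p,0}\big),\quad\mbox{s.t.}\quad XY^T\in\Theta,
\end{equation}
its normalized relaxation
\begin{equation}\label{Q:phi}
\min_{X,Y}\ \Psi_\phi(X,Y),\quad\mbox{s.t.}\quad XY^T\in\Theta,
\end{equation}
and the penalty problem
\begin{equation}\label{Q:reg}
\min_{X,Y}\ \Psi_\phi(X,Y)+\mu F(XY^T).
\end{equation}
Here $\phi$ is \emph{capped at $\nu>0$}: it is continuous, belongs to $\cH$, and equals $1$ on $[\nu,\infty)$. This includes the capped folded concave functions of \cite{PC21,YBZ24}. By concavity,
\begin{equation}\label{eq:cap}
\min\{1,t/\nu\}\le\phi(t)\le|t|^0 .
\end{equation}
We regard \eqref{Q:phi} as the case $\mu=\infty$ of \eqref{Q:reg}, with $\infty\cdot0=0$. A problem in $C$ and a problem in $(X,Y)$ are called \emph{equivalent} if their optimal values agree and the global minimizers of the first are exactly the products $XY^T$ of the global minimizers of the second.

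\subsection{Link between problems \eqref{Q:spec} and \eqref{Q:fac}}

\begin{theorem}\label{th_spec}
Problems \eqref{Q:spec} and \eqref{Q:fac} are equivalent for every $f$ if and only if the grouping is $L(h)$-complete. Suppose instead that \eqref{eq:approx} holds, as it does for the groupings of Theorem \ref{Thm:main}(2) and (3). Then every global minimizer $(X,Y)$ of \eqref{Q:fac} satisfies
\[
R_h(XY^T)+f(XY^T)\le(1+\varepsilon)\inf_C\{R_h(C)+f(C)\}.
\]
\end{theorem}
\begin{proof}
The infimum defining $G_h$ is attained, so \eqref{Q:fac} is equivalent to minimizing $G_h+f$. If the grouping is $L(h)$-complete, then $G_h=R_h$ by Theorem \ref{Thm:main}(1). Otherwise $G_h(C_0)>R_h(C_0)$ for some $C_0$, and the optimal values differ when $f$ is the indicator function of $\{C_0\}$. The last claim follows from $R_h+f\le G_h+f\le(1+\varepsilon)(R_h+f)$.
\end{proof}

\subsection{Link between problems \eqref{Q:p} and \eqref{Q:p0}}

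In the rest of this section, $r\ge1$ is the optimal value of \eqref{Q:p} and $k:=\lceil r\rceil_\cN$.

\begin{theorem}\label{th_p0}
The optimal value of \eqref{Q:p0} is $k$. A feasible pair is a global minimizer if and only if there is $S\subseteq[s]$ with $n(S)=k$ such that $X_i=0$ and $Y_i=0$ for all $i\notin S$. The products of the global minimizers are the matrices in $\Theta$ of rank at most $k$. Hence \eqref{Q:p} and \eqref{Q:p0} are equivalent if and only if $r\in\cN$.
\end{theorem}
\begin{proof}
For a feasible pair, let $S$ be the set of $i$ with both $X_i\ne0$ and $Y_i\ne0$. Then $r\le\rank(XY^T)\le n(S)$, so $n(S)\ge k$. The objective is at least $n(S)$, with equality only if $X_i$ and $Y_i$ vanish for all $i\notin S$. Conversely, a pair supported on a set $S$ with $n(S)=k$ has objective at most $k$, and every matrix of rank at most $k$ is the product of such a pair.
\end{proof}

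In particular, the condition $r\in\cN$ is needed in \cite[Theorem 3.1]{YBZ24}.

\subsection{Link between problems \eqref{Q:p0}, \eqref{Q:phi} and \eqref{Q:reg}}

\begin{remark}\label{rem:scale}
The relaxation in \cite{YBZ24} has the objective $\frac12\sum_in_i(\phi(\|X_i\|_p)+\phi(\|Y_i\|_p))$ in place of $\Psi_\phi$. If $(X,Y)$ solves \eqref{Q:p0}, then $(\tau X,Y/\tau)$ is feasible for all $\tau>0$, and this objective tends to $k/2$ as $\tau\downarrow0$. So that relaxation and its penalty version have optimal value at most $k/2$, for every $\nu$ and $\mu$. The same scaling shows that the threshold $\bar\nu$ in \cite[Theorem 3.3]{YBZ24} is zero. This is why we work with $\Psi_\phi$.
\end{remark}

We call \eqref{Q:reg} \emph{exact} if it has the same optimal value and the same global minimizers as \eqref{Q:p0}. Let $\cJ:=\{j\in\cN:j<r\}$, $\bar\jmath:=\max\cJ$ and $\|\mathscr A\|:=\max_{\|W\|_*\le1}\|\mathscr A(W)\|_2$. Define
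\[
e_j:=\inf_{\rank(Z)\le j}\|\mathscr A(Z)-\bm b\|_2,\qquad
v(\nu,\mu):=\min_{j\in\cJ}\ \inf_{C}\Big\{j+\frac{T_j(C)}{\nu}+\mu F(C)\Big\}.
\]
No matrix of rank at most $\bar\jmath$ is feasible, so $e_j\ge e_{\bar\jmath}\ge\delta$ for $j\in\cJ$.

\begin{theorem}\label{th_relax}
Let $\nu>0$ and $\mu\in(0,\infty]$.
\begin{itemize}
\item[(1)] If $v(\nu,\mu)>k$, then \eqref{Q:reg} is exact for every $\phi$ capped at $\nu$. If $v(\nu,\mu)<k$, it is not exact for $\phi(t)=\min\{1,t/\nu\}$. For \eqref{Q:phi}, these two cases are $\nu<\nu^*$ and $\nu>\nu^*$, where
\[
\nu^*:=\min_{j\in\cJ}\ \inf_{C\in\Theta}\frac{T_j(C)}{k-j}.
\]
\item[(2)] We have $v(\nu,\mu)>k$ whenever
\begin{equation}\label{eq:explicit}
e_j>\|\mathscr A\|\,\nu(k-j)+\sqrt{\delta^2+(k-j)/\mu}\qquad\text{for all }j\in\cJ.
\end{equation}
\item[(3)] If $e_{\bar\jmath}>\delta$, then \eqref{Q:phi} and \eqref{Q:reg} are exact for all sufficiently small $\nu$ and large $\mu$. If $e_{\bar\jmath}=\delta$, they are not exact for any capped $\phi$ or any $\mu$.
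\end{itemize}
\end{theorem}
\begin{proof}
For a pair $(X,Y)$ put $u_i:=\frac12(\|X_i\|_F^2+\|Y_i\|_F^2)\ge\|X_i\|_F\|Y_i\|_F$.

(1) Assume $v(\nu,\mu)>k$, and let $(X,Y)$ have objective at most $k$ in \eqref{Q:reg}. Put $C=XY^T$ and $S=\{i:u_i\ge n_i\nu\}$. By \eqref{eq:cap} and Theorem \ref{Thm:norms}(b),
\[
\Psi_\phi(X,Y)\ge n(S)+\frac1\nu\sum_{i\notin S}u_i\ge n(S)+\frac{T_{n(S)}(C)}{\nu}.
\]
Hence $n(S)\notin\cJ$, which means $n(S)\ge k$. This forces $n(S)=k$, $u_i=0$ for $i\notin S$, and $F(C)=0$. So the objective equals $k$, and $(X,Y)$ solves \eqref{Q:p0} by Theorem \ref{th_p0}. Conversely, every solution of \eqref{Q:p0} has objective at most $k$ in \eqref{Q:reg}, by Theorem \ref{th_p0} and \eqref{eq:cap}. Thus \eqref{Q:reg} is exact.

Next let $j=n(S)\in\cJ$, and let $C=U\Sigma V^T$ be a thin SVD of an arbitrary matrix. Take $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$, with the columns permuted so that the $j$ leading ones lie in the groups of $S$. Then $\sum_{i\notin S}u_i=T_j(C)$ and
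\begin{equation}\label{eq:svd}
\Psi_\phi(X,Y)\le j+\sum_{i\notin S}n_i\phi(u_i/n_i).
\end{equation}
For $\phi(t)=\min\{1,t/\nu\}$ the right side is at most $j+T_j(C)/\nu$. So the optimal value of \eqref{Q:reg} is at most $v(\nu,\mu)$, which gives the second claim. The claim about $\nu^*$ is the case $\mu=\infty$.

(2) By continuity, \eqref{eq:explicit} remains true with some $k'>k$ in place of $k$. Suppose that $j+T_j(C)/\nu+\mu F(C)\le k'$ for some $j\in\cJ$ and some $C$. Then $T_j(C)\le\nu(k'-j)$ and $\|\mathscr A(C)-\bm b\|_2^2\le\delta^2+(k'-j)/\mu$. Truncating the SVD of $C$ at rank $j$ gives
\[
e_j\le\|\mathscr A\|\,T_j(C)+\|\mathscr A(C)-\bm b\|_2\le\|\mathscr A\|\,\nu(k'-j)+\sqrt{\delta^2+(k'-j)/\mu},
\]
a contradiction. Hence $v(\nu,\mu)\ge k'>k$.

(3) The first claim follows from (1) and (2). Now let $e_{\bar\jmath}=\delta$, and choose $Z_l$ of rank at most $\bar\jmath$ with $\|\mathscr A(Z_l)-\bm b\|_2\to\delta$. Along a subsequence, $\mathscr A(Z_l)$ converges to a vector $\bm z$ in the range of $\mathscr A$ with $\|\bm z-\bm b\|_2=\delta$. Let $\mathscr A^\dagger$ be the pseudoinverse and $C_l:=Z_l+\mathscr A^\dagger(\bm z-\mathscr A(Z_l))$. Then $C_l\in\Theta$, and $T_{\bar\jmath}(C_l)\le\|C_l-Z_l\|_*\to0$ by Lemma \ref{lem:mirsky}. By \eqref{eq:svd}, the optimal value of \eqref{Q:reg} is at most $\bar\jmath+n\phi(T_{\bar\jmath}(C_l))$, which tends to $\bar\jmath<k$.
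\end{proof}

\begin{corollary}\label{cor:chain}
Take a $2$-complete grouping; there is one with $\lfloor\log_2n\rfloor+1$ groups. Then \eqref{Q:p} is equivalent to \eqref{Q:p0}. It is equivalent to \eqref{Q:phi} and \eqref{Q:reg} for all sufficiently small $\nu$ and large $\mu$ if and only if $e_{r-1}>\delta$. For fixed $\mathscr A$ and $\bm b$, this excludes at most $n$ values of $\delta$.
\end{corollary}
\begin{proof}
Theorem \ref{Thm:main}(1) gives $G_{|\cdot|^0}=\rank$. The values of $G_{|\cdot|^0}$ lie in $\cN$, so $\cN=\{0,\ldots,n\}$. Hence $k=r$ and $\bar\jmath=r-1$, and Theorems \ref{th_p0} and \ref{th_relax} apply; when $e_{r-1}=\delta$, the last proof shows that the optimal values differ. An excluded $\delta$ lies in $\{e_0,\ldots,e_{n-1}\}$.
\end{proof}

The excluded case does occur. For $2\times2$ matrix completion with $C_{11}=0$, $C_{12}=C_{21}=1$ and $\delta=0$, we have $r=2$. The rank one matrices with diagonal $(\tau,1/\tau)$ and off-diagonal entries $1$ show that $e_1=0$.

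\section{Conclusions}

We have computed the FLGSR for all groupings and characterized when a grouped regularizer can equal a concave spectral penalty. Logarithmically many groups represent the rank and the capped-$\ell_1$ penalty exactly, and every concave penalty to any fixed relative accuracy. The corresponding bounds on the number of groups are sharp. For the normalized model, we have also determined when the relaxed and penalty problems can be made equivalent to rank minimization. These results concern optimal values and global minimizers, and apart from Theorem \ref{th_p0} they use Frobenius group norms. We make no claim about stationary points or the convergence of algorithms.

\appendix

\section{Proof of Theorem \ref{Thm:norms}}\label{App:norms}

We use two classical results.

\begin{lemma}[\cite{Mir60}]\label{lem:mirsky}
If $\rank(Z)\le j$, then $\|C-Z\|_*\ge T_j(C)$.
\end{lemma}

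\begin{lemma}[\cite{Hor54}]\label{lem:horn}
If $\bm x\in\R^n$ is a convex combination of coordinate permutations of $\bm\sigma\in\R^n$, then there is a real orthogonal matrix $Q$ such that $Q^T\Diag(\bm\sigma)Q$ has diagonal $\bm x$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:norms}]
(a)$\Rightarrow$(b). The matrix $\sum_{i\in S}X_iY_i^T$ has rank at most $n(S)$. By Lemma \ref{lem:mirsky},
\[
T_{n(S)}(C)\le\Big\|\sum_{i\notin S}X_iY_i^T\Big\|_*\le\sum_{i\notin S}\|X_i\|_F\|Y_i\|_F\le\sum_{i\notin S}\alpha_i\beta_i .
\]

(b)$\Rightarrow$(c). Put $\gamma_i=\alpha_i\beta_i$. If $\bm\gamma$ lies outside the closed convex set $\cP(C)+\R_+^s$, then separation gives $\bm w\in\R_+^s$ with $\langle\bm w,\bm\gamma\rangle<\langle\bm w,\bm t^\pi(C)\rangle$ for all $\pi$. Choose $\pi$ with $w_{\pi(1)}\le\cdots\le w_{\pi(s)}$. Put $w_{\pi(0)}=0$ and $S_l=\{\pi(1),\ldots,\pi(l-1)\}$. Since $\sum_{i\notin S_l}t_i^\pi(C)=T_{n(S_l)}(C)$, summation by parts and (b) give
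\[
\langle\bm w,\bm\gamma-\bm t^\pi(C)\rangle=\sum_{l=1}^s\big(w_{\pi(l)}-w_{\pi(l-1)}\big)\Big(\sum_{i\notin S_l}\gamma_i-T_{n(S_l)}(C)\Big)\ge0,
\]
a contradiction.

(c)$\Rightarrow$(a). Let $C=U\Sigma V^T$ be a thin SVD with $\Sigma=\Diag(\bm\sigma)$. Each $\bm t^\pi(C)$ is the vector of group sums of a coordinate permutation of $\bm\sigma$. Hence $\bm t$ is the vector of group sums of a convex combination $\bm x$ of such permutations. Take $Q$ from Lemma \ref{lem:horn}, and put $X=U\Sigma^{1/2}Q$ and $Y=V\Sigma^{1/2}Q$. Then $XY^T=C$ and $X^TX=Y^TY=Q^T\Sigma Q$, so $\|X_i\|_F^2=\|Y_i\|_F^2=t_i$. If $t_i=0$, both $X_i$ and $Y_i$ vanish. Otherwise $\alpha_i>0$, and we multiply $X_i$ by $\alpha_i/\sqrt{t_i}$ and $Y_i$ by the reciprocal. The new norms are $\alpha_i$ and $t_i/\alpha_i\le\beta_i$.
\end{proof}

\section{Proof of Theorem \ref{Thm:formula}}\label{App:formula}

\begin{proof}
(1) The function $\chi$ is nondecreasing, because a product $\alpha\beta$ can be decreased by decreasing $\alpha$. For any factorization of $C$, Theorem \ref{Thm:norms} gives $\bm t\in\cP(C)$ with $\|X_i\|_F\|Y_i\|_F\ge t_i$. Its cost is therefore at least $\sum_in_i\chi(t_i)$. Conversely, let $\bm t\in\cP(C)$ and $\alpha_i\beta_i=t_i$. Theorem \ref{Thm:norms} gives a factorization of cost at most $\frac12\sum_in_i(\phi_1(\alpha_i)+\phi_2(\beta_i))$. Taking infima proves the formula.

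Suppose that $\phi_1$ is concave; the other case is symmetric. For $t>0$, the function $\chi(t)=\inf_{\beta>0}\frac12(\phi_1(t/\beta)+\phi_2(\beta))$ is an infimum of concave functions. Since $\chi$ is nondecreasing, it is concave on all of $\R_+$. A concave function on $\cP(C)$ attains its minimum at one of the points $\bm t^\pi(C)$.

For $\phi_1=\phi_2=|\cdot|^0$ we have $\chi=|\cdot|^0$. Then $\sum_in_i\chi(t_i^\pi(C))$ is the total length of the blocks that meet $[\rank(C)]$. Its minimum over $\pi$ is $\lceil\rank(C)\rceil_\cN$.

(2) For any factorization of $C$, monotonicity, Theorem \ref{Thm:norms}(c) and concavity give
\begin{equation}\label{eq:prod}
\Psi_h(X,Y)\ge\sum_in_ih\big(\|X_i\|_F\|Y_i\|_F/n_i\big)\ge\min_\pi\sum_in_ih\big(t_i^\pi(C)/n_i\big).
\end{equation}
The factors $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$, with columns permuted according to a minimizing $\pi$, give equality. The bound $G_h\ge R_h$ is Jensen's inequality on each block.

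(3) Let $C=XY^T$ have group norms $(\bm\alpha;\bm\beta)$. Let $X'\in\R^{m\times n}$ and $Y'\in\R^{n\times n}$ be diagonal, with diagonal entries $\alpha_i/\sqrt{n_i}$ and $\beta_i/\sqrt{n_i}$ in the columns of group $i$. They have the same group norms as $X$ and $Y$. By \eqref{eq:prod},
\[
\psi(\bm\alpha;\bm\beta)\ge G^\psi(X'Y'^T)\ge R_h(X'Y'^T)=\sum_in_ih(\alpha_i\beta_i/n_i)\ge G_h(C).
\]
It remains to take the infimum over the factorizations of $C$.
\end{proof}

\section{Proof of Theorem \ref{Thm:main}}\label{App:main}

By \eqref{eq:approx}, we only have to compare $G_h$ with $R_h$. Write $\sigma_j=\sigma_j(C)$. For a nonempty interval $B\subseteq[n]$, let $\bar\sigma_B$ be the mean of $\sigma_j$ over $B$, and define the Jensen gap
\[
J(B):=|B|\,h(\bar\sigma_B)-\sum_{j\in B}h(\sigma_j)\ge0 .
\]
Formula \eqref{eq:Gh} reads
\begin{equation}\label{eq:gap}
G_h(C)-R_h(C)=\min_\pi\sum_iJ(B_i^\pi).
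\end{equation}
By concavity, cutting an interval into pieces does not increase the total gap. Moreover, $J(B)=0$ if and only if $h$ is affine on $[\min_B\sigma_j,\max_B\sigma_j]$. Indeed, if these endpoints differ, then $J(B)=0$ forces a supporting line at $\bar\sigma_B$ to meet $h$ at both of them.

We say that a grouping \emph{packs into} a partition $\mathcal I$ of $[n]$ into intervals if the groups can be assigned to the intervals so that the sizes assigned to each interval add up to its length. In that case the blocks of some $\pi$ refine $\mathcal I$, and so
\begin{equation}\label{eq:pack}
G_h(C)-R_h(C)\le\sum_{I\in\mathcal I}J(I).
\end{equation}

\subsection{Proof of part (1)}

The packing and counting arguments in this part are in essence those of \cite{JC19}. Label the groups so that $n_1\le\cdots\le n_s$, and put $N_0=0$.

\emph{Sufficiency.} If $L=\infty$, all blocks are singletons and \eqref{eq:gap} vanishes. Let $L<\infty$. Sorting the singular values of $C$ by the affine piece of $h$ in which they lie partitions $[n]$ into at most $L$ intervals, each with zero gap. Place the groups in the order $s,s-1,\ldots,1$. When group $i$ is reached, the total free room is $N_i$. Some interval therefore has room at least $\lceil N_i/L\rceil\ge n_i$. So the grouping packs, and \eqref{eq:pack} gives $G_h(C)=R_h(C)$.

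\emph{Necessity.} Suppose that \eqref{eq:complete} fails at $i$. Then $\ell(n_i-1)\ge N_i$ for some integer $\ell\le L$, that is,
\[
(\ell-1)(n_i-1)\ge N_{i-1}+1 .
\]
So there are integers $0\le k_1,\ldots,k_{\ell-1}\le n_i-1$ with sum $N_{i-1}+1$. Put $k_\ell=n-N_{i-1}-1\ge0$.

There are points $x_1>\cdots>x_\ell\ge0$ such that $h$ is affine on no $[x_{l+1},x_l]$. If $L<\infty$, take points in the relative interiors of $\ell$ consecutive pieces of a minimal partition. If $h$ were affine between two of them, the two pieces could be merged. If $L=\infty$, the right derivative of $h$ takes infinitely many values on $(0,\infty)$. Take $2\ell$ points with distinct right derivatives and keep every second one.

Let $C$ have the singular value $x_l$ with multiplicity $k_l$. If $G_h(C)=R_h(C)$, then by \eqref{eq:gap} the singular values are constant on each block of some $\pi$. The first $N_{i-1}+1$ indices are then covered by blocks of length less than $n_i$. Such blocks have total length at most $N_{i-1}$, a contradiction.

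\emph{Number of groups.} The case $L=\infty$ is clear. For $L<\infty$, the map $g(N)=N-\lceil N/L\rceil$ is nondecreasing on the nonnegative integers, and \eqref{eq:complete} says that $N_{i-1}\ge g(N_i)$. Hence $s$ iterations of $g$ send $n$ to $0$. Conversely, start from $N=n$ and repeatedly split off $\lceil N/L\rceil$ of the $N$ remaining columns. The sizes obtained are nonincreasing, so this grouping is $L$-complete, and it attains the bound. The rank and the capped-$\ell_1$ penalty have $L=2$ and $g(N)=\lfloor N/2\rfloor$, which gives $\lfloor\log_2n\rfloor+1$ groups. \qed

\subsection{Proof of part (2)}

Let $h(t)=t^q$. For the upper bound, put $M=\lceil\sqrt{48/(q\varepsilon)}\,\rceil$ and $A=11M$. We build a partition adapted to $C$, and then one grouping that packs into all partitions that can arise.

\emph{Step 1: the gap is quadratic.} Put $z_j=\sigma_j^{q/2}$ for $j\le n$ and $z_j=0$ for $j>n$. For an interval $B$ of integers, let $\osc(B)=\max_Bz_j-\min_Bz_j$. We claim that for $B\subseteq[n]$,
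\begin{equation}\label{eq:osc}
J(B)\le\frac2q\,|B|\osc(B)^2 .
\end{equation}
This is trivial if $\max_B\sigma_j=0$. Otherwise we may assume $\max_B\sigma_j=1$, by homogeneity. From $h(t)\le1+q(t-1)$ we get
\[
J(B)\le\sum_{j\in B}\rho(z_j),\qquad \rho(z):=1-q+qz^{2/q}-z^2 .
\]
Since $\rho(1)=\rho'(1)=0$ and $\rho''\le4/q$ on $[0,1]$, we have $\rho(z)\le\frac2q(1-z)^2$ there. This proves \eqref{eq:osc}.

\emph{Step 2: an adapted partition.} Start with the singletons $\{1\},\ldots,\{M\}$. For each level $l\ge0$, cut the integers in $(M2^l,M2^{l+1}]$ into $M$ intervals of length $2^l$, and put $Z_l=z_{M2^l}$. An interval obtained by $e$ bisections is said to have depth $e$. Bisect an interval of level $l$ and depth $e$ whenever its oscillation exceeds $(3/2)^eZ_l/M$. Singletons are never bisected.

The oscillations of disjoint intervals of level $l$ add up to at most $Z_l$. Hence at most $M(2/3)^e$ intervals of level $l$ and depth $e$ are bisected. It follows that at most $3M(2/3)^e$ intervals of level $l$ and depth $e$ ever occur. Summing over the final intervals $B$, we get
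\[
\sum_B|B|\osc(B)^2\le\sum_{l\ge0}\sum_{e\ge0}3M\Big(\frac23\Big)^e2^{l-e}\Big(\frac94\Big)^e\frac{Z_l^2}{M^2}
=\frac{12}{M}\sum_{l\ge0}2^lZ_l^2\le\frac{24}{M^2}R_h(C).
\]
The last step uses $R_h(C)=\sum_jz_j^2\ge MZ_0^2+\sum_{l\ge1}M2^{l-1}Z_l^2$. Also, for each $k$, the number of final intervals of length $2^k$ is at most $M+\sum_{e\ge0}3M(2/3)^e=10M$, since the depth $e$ determines the level $l=k+e$.

Now intersect the final intervals with $[n]$ and discard the empty ones. At most one interval is shortened; cut it into pieces whose lengths are distinct powers of two. We obtain a partition $\mathcal I$ of $[n]$ in which all lengths are powers of two and each length occurs at most $A$ times. By \eqref{eq:osc},
\[
\sum_{I\in\mathcal I}J(I)\le\frac{48}{qM^2}R_h(C)\le\varepsilon R_h(C).
\]

\emph{Step 3: one grouping for all $C$.} Start from $N=n$. While $N>0$ columns remain, split off a group whose size is the largest power of two not exceeding $\lceil N/A\rceil$. The sizes obtained are nonincreasing, so the grouping is $A$-complete. Label it so that $n_1\le\cdots\le n_s$.

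Place the groups in the order $s,\ldots,1$, each into any interval of $\mathcal I$ with enough room. Suppose that group $i$, of size $2^k$, cannot be placed. All sizes placed so far are multiples of $2^k$. So the free room in an interval of length at least $2^k$ is a multiple of $2^k$, and must be zero. The total free room is therefore
\[
N_i\le A(1+2+\cdots+2^{k-1})=A(n_i-1),
\]
which contradicts \eqref{eq:complete}. Hence the grouping packs into $\mathcal I$, and \eqref{eq:pack} gives \eqref{eq:approx}.

Each splitting step removes at least $N/(2A)$ columns. For $n>A$, at most $A$ columns remain after $\lceil2A\ln(n/A)\rceil$ steps, so $s\le A+1+2A\ln(n/A)$. For $n\le A$ we have $s\le n$. In both cases $s=O(A\ln(1+n/A))$. Since $1\le A\sqrt\varepsilon\le88/\sqrt q$, the upper bound follows.

\emph{Step 4: the lower bound.} Take any grouping that satisfies \eqref{eq:approx}. Put $a=\varepsilon^{-1/2}$, $\kappa=1/q-1$ and $\Lambda=\ln(1+n/a)$. Let $C$ have the singular values $\sigma_j=\int_{a+j-1}^{a+j}x^{-1/q}\,dx$. For $B=\{P+1,\ldots,P'\}$ put
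\begin{equation}\label{eq:lambda}
\lambda_B=\ln\frac{a+P'}{a+P}.
\end{equation}
These numbers add up to $\Lambda$ over any partition of $[n]$ into intervals. Since $\kappa q=1-q$, integration gives $|B|h(\bar\sigma_B)=E(\lambda_B)$, where
\[
E(\lambda)=(e^\lambda-1)^{1-q}\Big(\frac{1-e^{-\kappa\lambda}}{\kappa}\Big)^q
=\lambda\Big(\frac{\sinh(\lambda/2)}{\lambda/2}\Big)^{1-q}\Big(\frac{\sinh(\kappa\lambda/2)}{\kappa\lambda/2}\Big)^q .
\]
The function $(E(\lambda)-\lambda)/\lambda^3$ is positive and continuous on $(0,\infty)$. It tends to $(1-q)/(24q)$ at $0$ and to infinity at infinity. So it is at least some $c_1>0$ on $(0,\infty)$ and at most some $c_2$ on $(0,1]$, where $c_1,c_2$ depend only on $q$.

By \eqref{eq:Gh} and the convexity of $\lambda^3$, we get $G_h(C)\ge\Lambda+c_1\Lambda^3/s^2$. Singletons have $\lambda_{\{j\}}\le1/a=\sqrt\varepsilon$, so $R_h(C)=\sum_jE(\lambda_{\{j\}})\le(1+c_2\varepsilon)\Lambda$. Now \eqref{eq:approx} yields
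\[
c_1\Lambda^2/s^2\le(1+\varepsilon)(1+c_2\varepsilon)-1\le(1+2c_2)\varepsilon,
\]
which is the lower bound. \qed

\subsection{Proof of part (3)}

\emph{Step 1: the lower bound.} Suppose that \eqref{eq:approx} holds for all $h\in\cH$. Put $a=1/\varepsilon$ and $\Lambda=\ln(1+\varepsilon n)$. Let $y_j=1/(a+j-1)$ for $j\in[n]$, and $y_{n+1}=0$. For $0<\theta<1$ take
\[
\sigma_j=\theta^j,\qquad h(t)=\sum_{k=1}^n(y_k-y_{k+1})\min\{1,nt/\theta^k\}.
\]
If an interval $B$ has least element $j$, then $\bar\sigma_B\ge\theta^j/n$, and so $h(\bar\sigma_B)\ge y_j$. With $\lambda_B$ as in \eqref{eq:lambda},
\[
|B|h(\bar\sigma_B)\ge|B|y_j=e^{\lambda_B}-1\ge\lambda_B+\lambda_B^2/2 .
\]
By \eqref{eq:Gh} and the Cauchy--Schwarz inequality, $G_h(C)\ge\Lambda+\Lambda^2/(2s)$. On the other hand, $R_h(C)\to\sum_jy_j\le\Lambda+\varepsilon$ as $\theta\downarrow0$. Hence
\[
\frac{\Lambda^2}{2s}\le(1+\varepsilon)(\Lambda+\varepsilon)-\Lambda\le\varepsilon(\Lambda+2).
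\]
Since $\Lambda^2/(\Lambda+2)\ge\Lambda-2$, the lower bound follows.

\emph{Step 2: reduction to a random order.} Let $h\in\cH$ and $C$ be arbitrary. Now put $y_j=h(\sigma_j)$ and $y_{n+1}=0$. Let $c_\pi(k)$ be the right endpoint of the block of $\pi$ that contains $k$. For every $\pi$, \eqref{eq:Gh} and monotonicity give
\[
G_h(C)\le\sum_in_i\,y_{\min B_i^\pi}=\sum_{k=1}^n(y_k-y_{k+1})\,c_\pi(k),
\qquad\text{while}\qquad R_h(C)=\sum_{k=1}^n(y_k-y_{k+1})\,k .
\]
It therefore suffices to find a grouping and a random permutation $\pi$ with
\begin{equation}\label{eq:random}
\mathbb E\,[c_\pi(k)-k]\le\varepsilon k\qquad\text{for all }k\in[n].
\end{equation}
The grouping will be deterministic. Geometrically growing blocks in a fixed order, as in \cite{Bir87}, would need about twice as many groups as claimed. We gain the factor two by shifting the blocks at random.

\emph{Step 3: one stage.} Fix an integer $K\ge1$. For integers $w,b\ge1$, a \emph{stage} of type $(w,b)$ starting at $P$ covers the indices $P+1,\ldots,P+wb$. It consists of $w-1$ groups of size $b$, and of $K$ small groups of sizes
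\[
\lfloor ub/K\rfloor-\lfloor(u-1)b/K\rfloor,\qquad u=1,\ldots,K.
\]
Groups of size zero are dropped at the end. Choose $\xi$ uniformly from $\{0,\ldots,K-1\}$. Within the stage, put the first $\xi$ small groups first, then the groups of size $b$, and then the remaining small groups. If $u\ge0$ and $u\equiv\xi\pmod K$, then the point $P+\lfloor ub/K\rfloor$ equals $P$, is the right endpoint of a block, or lies beyond the stage.

Let $k$ lie in the stage, and put $u_0=\lceil(k-P)K/b\rceil$. Define $\zeta\in[K]$ by $u_0+\zeta-1\equiv\xi\pmod K$; it is uniform on $[K]$. The point $P+\lfloor(u_0+\zeta-1)b/K\rfloor$ is at least $k$, and hence at least $c_\pi(k)$. Since $(u_0-1)b\le(k-P)K-1$, we obtain
\[
c_\pi(k)-k\le\lfloor(\zeta b-1)/K\rfloor .
\]
For $\zeta=K$ the right side is $b-1$. For $1\le\zeta<K$, its values at $\zeta$ and $K-\zeta$ add up to an integer smaller than $b$. Therefore
\begin{equation}\label{eq:stage}
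\mathbb E\,[c_\pi(k)-k]\le\frac{K+1}{2K}\,(b-1).
\end{equation}

\emph{Step 4: joining the stages.} Put
\[
K=\lceil\varepsilon^{-1/3}\rceil,\qquad M=\lceil\varepsilon^{-2/3}\rceil,\qquad\eta=\frac{2K\varepsilon}{K+1}.
\]
Start at $P=0$. With $b=\lfloor\eta P\rfloor+1$, append a stage of type $(M,b)$ and replace $P$ by $P+Mb$, as long as this stays within $[n]$. When it no longer does, write $n-P=wb+b'$ with $0\le w<M$ and $0\le b'<b$. Finish with stages of types $(w,b)$ and $(1,b')$, omitting empty ones. By \eqref{eq:stage}, an index $k$ in a stage starting at $P$ satisfies $\mathbb E[c_\pi(k)-k]\le\varepsilon P$. Thus \eqref{eq:random} holds.

Each full stage has at most $M+K$ groups, and the two final stages together have at most $M+2K$. A full stage replaces $P$ by at least $\max\{P+M,(1+M\eta)P\}$. In particular, $P\ge1/\eta$ after $\lceil1/(M\eta)\rceil$ full stages. Hence
\[
s\le(M+2K)\Big(2+\frac1{M\eta}+\frac{(\ln(\eta n))_+}{\ln(1+M\eta)}\Big).
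\]
Each of $K/M$, $1/K$ and $M\eta$ is $O(\varepsilon^{1/3})$. Using $\ln(1+x)\ge x/(1+x)$, we get
\[
\frac{M+2K}{\ln(1+M\eta)}\le\frac{1+O(\varepsilon^{1/3})}{2\varepsilon},\qquad
(M+2K)\Big(2+\frac1{M\eta}\Big)=O\Big(\frac1\varepsilon\Big),
\]
with absolute constants. Finally, $(\ln(\eta n))_+\le\ln(1+\varepsilon n)+\ln2$. This gives the upper bound. \qed

\end{document}
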